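# UNIVERSAL CONSISTENCY OF THE GAUSSIAN MIXTURE SIEVE

Claude

*Autonomous unpublished manuscript*

The Gaussian mixture sieve estimates a density by maximizing the likelihood over mixtures of $k$ normals with means in $[-m,m]$ and standard deviations in $[s,S]$, where $k$, $m$ and $1/s$ grow with the sample size $n$. We determine which choices make the estimator consistent for every density on the line. When $k=o(n)$, it is necessary and sufficient that $\log(m/s)=O(k)$, $\log S=O(k^2)$ and $m=O(Sk^{3/2})$. All three conditions are lower bounds on the number of components. Adding a Cauchy component removes the third condition and leaves the other two. When $k$ is at least proportional to $n$, the only condition is $ns\to\infty$. For location mixtures with polynomial tails of index less than 2, which are at infinite Kullback-Leibler distance from the sieve, we find the Hellinger error up to a constant factor. With Cauchy tails, unrestricted means and $k\le\sqrt n/\log n$, it is of order $\min(1,n^{1/4}/k)$. The results settle a conjecture of Genovese and Wasserman.

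KEY WORDS: Density Estimation, Heavy Tails, Maximum Likelihood, Mixtures, Sieves, Universal Consistency.

## 1. INTRODUCTION

A kernel estimator with bandwidth $h$ is consistent in $L_1$ for every density if and only if $h\to0$ and $nh\to\infty$ (Devroye 1983). Fitting a growing Gaussian mixture by maximum likelihood is a common alternative, and it has four tuning parameters instead of one. For which values of these parameters is it consistent for every density?

The existing theory does not answer this. Geman and Hwang (1982) treated compactly supported densities. Rates for finite mixtures were found by Genovese and Wasserman (1998), using the inequalities of Wong and Shen (1995), and were improved or extended by Li and Barron (2000), Ghosal and van der Vaart (2001) and Maugis-Rabusseau and Michel (2013). These rates rest on Kullback-Leibler approximation. But a density with infinite variance is at infinite Kullback-Leibler distance from every finite Gaussian mixture (Nguyen 2026). Zhang (2009) allows polynomial tails, but does not limit the number of components.

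There are also warnings of trouble. For a fixed number of components, an outlier can capture a component (Hennig 2004), and heavy tails can make $k$-means inconsistent (Blanchard, Jaffe and Zhivotovskiy 2025). A lower bound on the variances that shrinks too quickly is likewise harmful (Tanaka and Takemura 2006). Genovese and Wasserman (1998, Section 4.2) conjectured that their estimator might be inconsistent under exponential or polynomial tails, and proposed a Cauchy component as a remedy.

Write $\phi(x;\mu,\sigma)$ for the normal density with mean $\mu$ and standard deviation $\sigma$, and $\phi$ for the standard normal density. Given $1\le m\le\infty$ and $0<s\le1\le S\le\infty$, call $\phi(\cdot\,;\mu,\sigma)$ *admissible* if $|\mu|\le m$ and $s\le\sigma\le S$. The requirement $S\ge1$ only fixes the units. Let

$$\mathcal M_k=\Big\{\sum_{j=1}^kp_j\phi_j;\ \ \phi_j\text{ admissible},\ p_j\ge0,\ \sum_jp_j=1\Big\}.$$

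The parameters $k,m,s,S$ are nonrandom and depend on $n$, although we suppress the subscript. We always assume that $k\to\infty$ and $m\to\infty$.

The data $X_1,\dots,X_n$ are i.i.d. with density $f_0$, and $\hat f$ is any measurable maximizer of the likelihood over $\mathcal M_k$. A maximizer exists even when $m$ or $S$ is infinite, since nothing is gained by taking $|\mu|>\max_i|X_i|$ or $\sigma>1+2\max_i|X_i|$. The loss is the Hellinger distance, given by $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Our method is to ask how much likelihood the fitted mixture must give up in order to free a few components. If this price is small, the freed components could be used to fit the bulk of the data, so $\hat f$ must already fit it. If a small part of the data can offer a large gain for each component, the bulk loses its components. Section 2 develops the tools. Section 3 characterizes consistency, Section 4 computes rates, and Section 5 treats the Cauchy component. Section 6 lists some open questions.

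Our principal finding is that, when $s\to0$ and $k=o(n)$, the estimator is consistent for every density if and only if

$$\text{(A)}\ \ \log(m/s)=O(k),\qquad\text{(B)}\ \ \log S=O(k^2),\qquad\text{(C)}\ \ m=O(Sk^{3/2}).$$

Genovese and Wasserman fix $S$ and assume in their Theorem 4 that $m/(ks)\to0$. This implies (A), (B) and (C), so under that assumption their conjecture is false, however heavy the tails. With unrestricted means it is true for sufficiently heavy polynomial tails, and we find the threshold.

## 2. FREEING COMPONENTS

Let $P_0$ be the true distribution and $P_n$ the empirical distribution, and write $Qu=\int u\,dQ$. We use $a\preceq b$ for an inequality up to a constant factor. Recall that $d_H^2$ is jointly convex and that $d_H^2(f,g)\le\|f-g\|_1\le2d_H(f,g)$. We will often use the elementary bounds

$$\int_Af\le2\int_Ag+2d_H^2(f,g),\tag{1}$$

$$\phi(x;\mu,\sigma)\le\phi(1)/|x-\mu|.\tag{2}$$

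**2.1. The Cost of a Merger.** Write $\hat f=\sum_jp_j\phi_j$, where the $\phi_j=\phi(\cdot\,;\mu_j,\sigma_j)$ are distinct and the $p_j$ are positive. For a set $J$ of components, let $p_J=\sum_{j\in J}p_j$. Call $j$ a *corner* if $|\mu_j|=m$ and $\sigma_j=S$. There are at most two corners. Define $dQ_j=(\phi_j/\hat f)\,dP_n$, so that $\sum_jp_jQ_j=P_n$.

The first lemma collects consequences of the EM identities (Dempster, Laird and Rubin 1977). Runnalls (2007) uses a population analogue to merge components.

LEMMA 1. *(i) Each $Q_j$ is a probability measure. If $|\mu_j|<m$ then $Q_j$ has mean $\mu_j$. If $\sigma_j<S$ then $Q_j(x-\mu_j)^2\le\sigma_j^2$.*

*(ii) For any positive functions $\gamma_j$,*

$$P_n\log\frac{\hat f}{\sum_jp_j\gamma_j}\le\sum_jp_jQ_j\log\frac{\phi_j}{\gamma_j}.\tag{3}$$

*(iii) If $j$ is not a corner and $\gamma=\phi(\cdot\,;\mu,\sigma)$ with $\sigma_j\le\sigma\le S$, then*

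$$Q_j\log\frac{\phi_j}{\gamma}\le\log\frac{\sigma}{\sigma_j}+1+\frac{(\mu-\mu_j)^2}{\sigma^2}.\tag{4}$$

*If in addition $\sigma_j=S$, the left side equals $(\mu-\mu_j)^2/(2S^2)$.*

PROOF. The density $(1-t)\hat f+t\phi_j$ is in $\mathcal M_k$ for small $t$ of either sign, so $P_n(\phi_j/\hat f)=1$. The other claims in (i) are the first order conditions in $\mu_j$ and $\sigma_j$. Part (ii) is Jensen's inequality at each observation, with weights $p_j\phi_j/\hat f$.

If $\sigma_j<S$, then (4) follows from (i) and
$$\log(\phi_j/\gamma)\le\log(\sigma/\sigma_j)+\{(x-\mu_j)^2+(\mu-\mu_j)^2\}/\sigma^2.$$
If $\sigma_j=S$, then $\log(\phi_j/\gamma)$ is linear in $x$ and $Q_j$ has mean $\mu_j$. □

To *merge* a set $B$ of components into an admissible $\gamma$ is to replace $\phi_j$ by $\gamma$ for all $j\in B$. The *cost* of the merger is

$$\kappa=\sum_{j\in B}p_jQ_j\log(\phi_j/\gamma).$$

The resulting density $f$ lies in $\mathcal M_{k-|B|+1}$. It satisfies $\|\hat f-f\|_1\le2p_B$ and, by (3), $P_n\log(\hat f/f)\le\kappa$. For several disjoint mergers, (3) bounds the loss by the sum of the costs.

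LEMMA 2. *Let $R,z>0$, and let $N$ be the number of observations outside $[-R,R]$. Let $J$ be a set of components, each satisfying $\phi_j\le e^{-z}\phi$ on $[-R,R]$.*

*(i) If a set $B$ with $|B|\ge2$ can be merged at cost $\kappa$, then $p_{J\setminus B}\le N/n+(\kappa+\log2)/z$.*

*(ii) If $z\ge1$, there is $f\in\mathcal M_{k-|J|+N+2}$ with $P_n\log(\hat f/f)\le e^{-z}$ and*
$$d_H^2(f_0,\hat f)\preceq d_H^2(f_0,f)+P_0(|x|>R)+e^{-z}.$$

PROOF. (i) Let $f$ be the merged density. Then $(f+\phi)/2\in\mathcal M_k$. Apply (3) with $\gamma_j=(\gamma+\phi)/2$ for $j\in B$ and $\gamma_j=(\phi_j+\phi)/2$ otherwise. This gives

$$0\le P_n\log\frac{2\hat f}{f+\phi}\le\log2+\kappa-\sum_{j\notin B}p_jQ_j\log\Big(1+\frac{\phi}{\phi_j}\Big).$$

Hence $z\sum_{J\setminus B}p_jQ_j[-R,R]\le\kappa+\log2$. Also $\sum_jp_jQ_j(|x|>R)=N/n$.

(ii) By Carathéodory's theorem, the weight $p_J$ can be redistributed over at most $N+1$ members of $J$ without changing the mixture at the $N$ outer observations. Call the result $f_1$, and let $f=(f_1+e^{-z}\phi)/(1+e^{-z})$. At every observation $f_1+e^{-z}\phi\ge\hat f$, which proves the first claim.

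Each member of $J$ has at least half its mass outside $[-R,R]$. So (1) gives $p_J/4\le2P_0(|x|>R)+2d_H^2(f_0,f)$. Since $\|\hat f-f\|_1\le2p_J+2e^{-z}$, the second claim follows. □

Conditions (A), (B) and (C) come from the next lemma.

LEMMA 3. *Let $\ell\ge1$ and $k\ge16(\ell+1)$. Let $J$ be a set of at least $k/4$ components, none a corner, with $|\mu_j|\le a$ and $s'\le\sigma_j\le S'$. Here $1\le a<\infty$ and $0<s'\le1\le S'<\infty$. Then $J$ contains a set $B$ of $\ell+1$ components with $p_B\le C_\ell\,p_J/k$ which can be merged at cost at most*

$$C_\ell\,\frac{p_J}{k}\Big\{1+\log\frac{a}{s'}+\frac{\log S'}{k}+\frac{a^2}{S^2k^2}\Big\}.\tag{5}$$

*The constant $C_\ell$ depends only on $\ell$.*

PROOF. Let $b=\lfloor k/(8\ell+8)\rfloor$. Suppose first that at least $k/8$ members of $J$ have $\sigma_j\le a$. Order them by their means and form $b$ consecutive blocks of size $\ell+1$. Fewer than half the blocks have weight above $2p_J/b$, and fewer than half have means spanning more than $4a/b$. Let $B$ be a block with neither defect. Merge it into $\phi(\cdot\,;\mu,\min(a,S))$, where $\mu$ is one of its means. By (4), the cost is at most
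$$p_B\{\log(a/s')+1+(4a/b)^2(a^{-2}+S^{-2})\}.$$

Otherwise at least $k/8$ members have $\sigma_j>a$. Order these by $\log\sigma_j\in[0,\log S']$. In the same way we find a block $B$ of weight at most $2p_J/b$ on which $\log\sigma_j$ varies by at most $(2/b)\log S'$. Merge it into its widest member. By (4), the cost is at most $p_B\{(2/b)\log S'+5\}$. □

**2.2. Bounding the Hellinger Distance.** The sieve is not convex. However, once $\ell$ components have been freed, we may average with any member of $\mathcal M_\ell$. This is enough for a version of the convexity argument of van de Geer (1993). As in Baraud, Birgé and Sart (2017), replacing the logarithm by a bounded function lets us avoid Kullback-Leibler distance.

For mixtures $f$ and $g$, define

$$u=\frac{g-f}{g+f},\qquad Z(f,g)=\max\Big\{0,\ (P_0-P_n)u-\frac{P_0u^2}{20}\Big\}.$$

LEMMA 4. *If $f\in\mathcal M_{k-\ell}$ and $g\in\mathcal M_\ell$, then*
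$$d_H^2(f_0,f)\le70\,\{d_H^2(f_0,g)+P_n\log(\hat f/f)+Z(f,g)\}.$$

PROOF. Let $\Delta=P_n\log(\hat f/f)\ge0$. Since $(f+g)/2\in\mathcal M_k$ and $\log y\ge1-1/y$,
$$P_nu\le P_n\log\frac{f+g}{2f}\le\Delta.$$
Let $\eta=d_H(f_0,g)$ and $T=\int(g-f)^2/(g+f)\ge d_H^2(f,g)$. Then $\int gu=T/2$ and $\int gu^2\le T$. As $|u|\le1$, we have $(P_0u^2)^{1/2}\le\sqrt T+\eta$. By the Cauchy-Schwarz inequality, $|\int(f_0-g)u|\le\eta(2\sqrt T+\eta)$. Therefore

$$T/4-5\eta^2\le P_0u\le\Delta+Z+(T+\eta^2)/10.$$

Solve for $T$ and use $d_H^2(f_0,f)\le2T+2\eta^2$. □

Let $\mathcal I_N$ be the class of unions of at most $N$ intervals. For $2N\le n$, the Vapnik-Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, Theorem 12.5) gives

$$\Pr\Big(\sup_{A\in\mathcal I_N}|P_nA-P_0A|>\epsilon\Big)\le8\Big(\frac{en}{2N}\Big)^{2N}e^{-n\epsilon^2/32}.$$

For each $\epsilon$, the bound is summable when $N$ is a small enough multiple of $n$. So there is an event $\Omega_0$ of probability one on which

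$$\sup_{A\in\mathcal I_{N_n}}|P_nA-P_0A|\to0\quad\text{for every sequence }N_n=o(n).\tag{6}$$

LEMMA 5. *(i) Let $g$ be a fixed finite Gaussian mixture. If $k=o(n)$ or $ns\to\infty$, then $\sup_{f\in\mathcal M_k}Z(f,g)\to0$ on $\Omega_0$.*

*(ii) With probability tending to one, $Z(f,g)\preceq k(\log n)^2/n$ for all $f,g\in\mathcal M_k$.*

PROOF. We use the representation

$$u=\int_0^1\big(1\{u>t\}-1\{u<-t\}\big)\,dt.\tag{7}$$

A nonzero linear combination of $r$ Gaussians with distinct variances has at most $2(r-1)$ zeros (Kalai, Moitra and Valiant 2010). Hence any combination of $r$ Gaussians, and any pointwise limit of such combinations, changes sign at most $2(r-1)$ times.

Now $u-t$ has the sign of $(1-t)g-(1+t)f$. Since $u$ is analytic, for almost every $t$ all zeros of $u-t$ are sign changes. So almost all the sets in (7) belong to $\mathcal I_N$ with $N\preceq k$. By (6), this proves (i) when $k=o(n)$.

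Suppose instead that $ns\to\infty$, and fix $R,\epsilon>0$. We have $|u'|\le2(|f'|+|g'|)/g$ and $\int|f'|\le1/s$. So the variation of $u$ on $[-R,R]$ is at most $V=C_{g,R}/s=o(n)$. The number of solutions of $|u|=t$ in $[-R,R]$ integrates to this variation. It is therefore at most $V/\epsilon$ outside a set of $t$ of measure $\epsilon$. By (6) and (7),
$$\limsup_n\ \sup_f|(P_0-P_n)u|\le2\epsilon+2P_0(|x|>R),$$
which completes (i).

For (ii), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $i/n$ quantiles of $P_0$. With probability tending to one, every interval $I$ satisfies
$$|P_nI-P_0I|\preceq\sqrt{P_0(I)\log n/n}+\log n/n.$$
Put $\delta=N\log n/n$. By the Cauchy-Schwarz inequality, for all $A\in\mathcal I_N$ and $0<t\le1$,
$$|P_nA-P_0A|\le C(\sqrt{\delta P_0A}+\delta)\le(t/10)P_0A+C'\delta/t.$$
Use this in (7) for $t\ge1/n$, and the trivial bound for $t<1/n$. The result is $|(P_0-P_n)u|\le P_0u^2/20+2C'\delta\log n+2/n$. □

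## 3. CONSISTENCY

THEOREM 1. *Suppose that $s\to0$ and $k=o(n)$. The following are equivalent.*

*(a) For every density $f_0$, $d_H(f_0,\hat f)\to0$ almost surely.*

*(b) For every countable Gaussian mixture $f_0$, $d_H(f_0,\hat f)\to0$ in probability.*

*(c) Conditions (A), (B) and (C) hold.*

Clearly (a) implies (b). The next two subsections prove the other implications.

**3.1. Sufficiency.** Assume (c) and fix a sample sequence in $\Omega_0$. We show that for each fixed $\ell$ there are $f_n\in\mathcal M_{k-\ell}$ with

$$P_n\log(\hat f/f_n)\to0\quad\text{and}\quad\|\hat f-f_n\|_1\to0.\tag{8}$$

Any fixed mixture $g$ of $\ell$ Gaussians with standard deviations at most 1 is eventually in $\mathcal M_\ell$. So (8) and Lemmas 4 and 5 give $\limsup d_H^2(f_0,\hat f)\le70\,d_H^2(f_0,g)$. Such mixtures are dense among all densities, and (a) follows.

If $\hat f$ has at most $k-\ell$ components, take $f_n=\hat f$. Consider the remaining $n$. By (c), when $(a,s',S')=(m,s,S)$ the bound (5) is $O(p_J)$. In particular, some set $B_0$ of $\ell+1$ components has weight $O(1/k)$ and can be merged at cost $O(1)$. We must improve this to $o(1)$.

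Call a component *remote* if $|\mu_j|>k$ or $\sigma_j>k$. By (2), a remote component is at most $1/k$ on $[-k/2,k/2]$. Apply Lemma 2(i) with $B=B_0$, a fixed $R$ and $z=\log(k\phi(R))$. It shows that the remote components have total weight at most $P_0(|x|>R)+o(1)$. As $R$ is arbitrary, this weight tends to zero.

Call a component *narrow* if $\sigma_j<k^{-2}$. Let $U$ be the union of the intervals $[\mu_j-2k^{-2},\mu_j+2k^{-2}]$ over narrow components. By Lemma 1(i) and Chebyshev's inequality, each of these has $Q_j(U)\ge3/4$. Their total weight is thus at most $(4/3)P_n(U)$. Now $U\in\mathcal I_k$ and $U$ has length at most $4/k$. So $P_n(U)\to0$, by (6) and the absolute continuity of $P_0$.

Set the corners aside. If at least $k/4$ of the other components are remote or narrow, apply Lemma 3 to them. The cost is $O(p_J)=o(1)$. If not, at least $k/4$ are neither remote nor narrow. Apply Lemma 3 to these with $(a,s',S')=(k,k^{-2},k)$. The cost is $O(k^{-1}\log k)$. In both cases $p_B\to0$, which proves (8). □

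**3.2. Necessity.** We first show that an accurate estimate can free one component at bounded cost. We then construct densities for which one extra component brings an unbounded gain. Let $f_*(x)=\{\phi(x-1)+\phi(x+1)\}/2$.

LEMMA 6. *There are constants $\epsilon_*,K,C_*>0$ such that, whenever $m>K$ and $\|\hat f-f_*\|_1\le\epsilon_*$, two components of $\hat f$ can be merged at cost at most $C_*$.*

PROOF. The Gaussian densities form a closed subset of $L_1$ which does not contain $f_*$. Let $10\epsilon_*$ be its distance from $f_*$. Call a component *tame* if $|\mu_j|\le K$ and $p_j/K\le\sigma_j\le K$.

Let $U$ be the union of $\{|x|>\sqrt K\}$ and those intervals $[\mu_j-\sigma_j,\mu_j+\sigma_j]$ with $\sigma_j<p_j/K$. The intervals have total length at most $2/K$. For $K$ large, $\int_Uf_*\le\epsilon_*$, and every component that is not tame gives $U$ mass at least $1/2$. These components therefore have total weight at most $4\epsilon_*$.

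If at most one component were tame, $f_*$ would be within $9\epsilon_*$ of a Gaussian. So two are tame. Merge them into $\phi(\cdot\,;0,\min(K,S))$. By (4), each contributes at most $p_j\{\log(K^2/p_j)+1+K^2\}$ to the cost, and this is bounded. □

A *comb of depth $D$* consists of admissible Gaussians $\gamma_1,\dots,\gamma_{2k}$ and sets $A_1,\dots,A_{2k}$ such that

(i) $\int_{A_i}\gamma_i\ge1/50$ for every $i$, and

(ii) each admissible Gaussian is at most $e^{-D}\gamma_i$ on $A_i$, for all but at most one $i$.

LEMMA 7. *Suppose that, along a subsequence, $k/n\to0$ and there are combs with $D/k\to\infty$. Then there is a countable mixture $f_0$ of $f_*$ and the Gaussians in these combs such that $\Pr(\|\hat f-f_0\|_1>\epsilon_*/2)\to1$ along a further subsequence.*

PROOF. Let $\delta_r=2^{-r}\epsilon_*/4$ for $r\ge1$. Choose sample sizes $n_r$ in the subsequence so that, at $n=n_r$, both $\delta_rD/k$ and $\delta_rn/k$ tend to infinity. Let $h_r$ be the average of the $2k$ Gaussians in the comb at $n_r$. Put
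$$f_0=(1-\epsilon_*/4)f_*+\sum_r\delta_rh_r,$$
so that $\|f_0-f_*\|_1\le\epsilon_*/2$.

Take $n=n_r$ and $q=\delta_r/(200k)$. Then $P_0A_i\ge2q$, and Chebyshev's inequality gives $\Pr(P_nA_i<q)\le2/(nq)\to0$. By Markov's inequality, with probability tending to one at least $k$ of the sets have $P_nA_i\ge q$.

On this event, let $f\in\mathcal M_{k-1}$. One of those $k$ sets has $f\le e^{-D}\gamma_i$ on $A_i$. Since $(f+\gamma_i)/2\in\mathcal M_k$,

$$P_n\log\frac{\hat f}{f}\ge P_n\log\frac{f+\gamma_i}{2f}\ge qD-\log2.$$

The right side eventually exceeds $C_*$. Lemma 6 then forces $\|\hat f-f_*\|_1>\epsilon_*$. □

It remains to find deep combs when (c) fails. In each case we pass to a subsequence on which the offending ratio tends to infinity. If the offending bound $m$ or $S$ is infinite, we build the comb from a finite value for which the ratio still diverges. This is allowed because the verification of property (ii) does not use that bound.

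*Failure of (A).* Let $d=m/(8k)$. Take $\gamma_i=\phi(\cdot\,;4id,s)$ and $A_i=[4id-s,4id+s]$. Eventually $d\ge s$. For any $\mu$, and all but at most one $i$, we have $|x-\mu|\ge d$ on $A_i$. For those $i$, (2) gives
$$\phi(x;\mu,\sigma)\le\phi(1)/d\le(s/d)\gamma_i(x),\qquad x\in A_i.$$
So the depth is $D=\log\{m/(8ks)\}$, and $D/k\to\infty$.

*Failure of (B) when (A) holds.* Eventually $m\le\sqrt S$. Let $z=(\log S)/(8k)$ and $\tau_i=\sqrt S\,e^{2iz}\le S$. Take $\gamma_i=\phi(\cdot\,;0,\tau_i)$ and $A_i=[2\tau_i,3\tau_i]$, so that $\gamma_i\ge\phi(3)/\tau_i$ on $A_i$. For any $\sigma$, and all but at most one $i$, the ratio $y=\tau_i/\sigma$ satisfies $|\log y|\ge z$. If $|\mu|\le m$, then on those $A_i$,
$$\phi(x;\mu,\sigma)\le y\phi(y)/\tau_i\le\min(y,1/y)/\tau_i\le e^{-z}/\tau_i.$$
So $D=z+\log\phi(3)$, and $D/k\to\infty$.

*Failure of (C).* Let $d=m/(8k)$. Take $\gamma_i=\phi(\cdot\,;4id,S)$ and $A_i=[4id-S,4id+S]$. Eventually $d\ge S$. If $|x-\mu|\ge d$ and $\sigma\le S$, then $\phi(x;\mu,\sigma)\le\phi(d/S)/S$. So $D=(d^2/S^2-1)/2$. Then $D/k$ is of order $m^2/(S^2k^3)$, which tends to infinity.

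This completes the proof of Theorem 1. □

The assumption $s\to0$ was used only to approximate $f_0$, and the last comb consists of Gaussians with standard deviation $S$. Hence the proof also covers the setting in which Genovese and Wasserman made their conjecture.

COROLLARY 1. *Let $s=S=1$ and $k=o(n)$. Then $\hat f$ is consistent for every density of the form $\int\phi(x-\mu)\,dP(\mu)$ if and only if $m=O(k^{3/2})$.*

**3.3. Many Components.** When $k$ is proportional to $n$, a small fraction of the data can no longer occupy all the components. The answer then changes to the one for kernel estimators.

THEOREM 2. *Suppose that $s\to0$ and $\liminf k/n>0$. Then (a) and (b) of Theorem 1 are each equivalent to $ns\to\infty$.*

PROOF. Choose $c\in(0,1]$ with $k\ge cn$ for large $n$.

Suppose that $ns\to\infty$. Work on $\Omega_0$, and fix $g$ and $\ell$ as in Section 3.1. Eventually no component is narrow. If $\hat f$ has at most $k-\ell$ components, or at least $k/4$ that are neither corners nor remote, we obtain (8) as before.

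Otherwise at least $k/2$ components are remote. Fix $R$ with $P_0(|x|>R)<c/4$, and apply Lemma 2(ii) with $z=\log(k\phi(R))$. Eventually $N\le k/4$, so the resulting $f$ is in $\mathcal M_{k-\ell}$. In all cases, Lemmas 4 and 5 give
$$\limsup d_H^2(f_0,\hat f)\preceq d_H^2(f_0,g)+P_0(|x|>R).$$
This proves (a).

Conversely, suppose that $ns$ is bounded along a subsequence. Let $\epsilon=c/200$. Choose an integer $A$ so large that, along the subsequence,
$$\Lambda\equiv\log\frac{A}{ns}\ge\frac4c\Big(5+\log\frac2\epsilon\Big).$$
Let $f_0(x)=A^{-1}\sum_{j=1}^A\phi(x-j)$. Then $f_0\le2/A$ and $P_0\log f_0\ge-\log A-\frac12\log(2\pi e)$.

With probability tending to one, we can select $\lceil cn/2\rceil$ observations in $[-m,m]$. Form the mixture that gives weight $1/2$ to $f_0$ and divides the rest equally among the densities $\phi(\cdot\,;X_i,s)$ at those observations. It belongs to $\mathcal M_k$. Its ratio to $f_0$ is at least $1/2$ everywhere and at least $e^\Lambda/12$ at the selected points. So, with probability tending to one,

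$$P_n\log\hat f\ge-\log A+c\Lambda/2-4.\tag{9}$$

Next we bound the likelihood from above. Let $\tau=\epsilon A/n$, so that $s\le\tau<1$ for large $n$. Let $J=\{j;\ \sigma_j<\tau\}$ and $\theta=p_J$. Let $E$ be the set of $i$ with $\sum_Jp_j\phi_j(X_i)>\hat f(X_i)/2$. By Lemma 1(i), $|E|\le2\theta n$.

Let $\rho_i$ be half the distance from $X_i$ to its nearest neighbor. Put $r_i=\min(\rho_i,s)$ for $i\in E$ and $r_i=\min(\rho_i,\tau)$ otherwise. A Gaussian $\gamma$ with standard deviation at least $r$ satisfies

$$\int_{x-r}^{x+r}\gamma\ge r\gamma(x),\tag{10}$$

because $\gamma(x+t)+\gamma(x-t)\ge2e^{-1/2}\gamma(x)$ for $|t|\le r$. The intervals $(X_i-r_i,X_i+r_i)$ are disjoint, so $\sum_ir_i\hat f(X_i)\le2$. By concavity of the logarithm,

$$P_n\log\hat f\le\log\frac2n-\frac1n\sum_i\log r_i\le\log\frac{2}{\epsilon A}+2\theta\Lambda+W,\tag{11}$$

where $W=n^{-1}\sum_i\log_+(\tau/\rho_i)$. Since $\Pr(\rho_i<r)\le8nr/A$, the mean of $W$ is at most $8\epsilon$. Thus $W\le1$ with probability at least $0.96$. When this and (9) both hold, (11) gives $\theta\ge c/8$.

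By Lemma 1(i), each mean in $J$ is within $\tau$ of an observation. Hence $U=\bigcup_i[X_i-2\tau,X_i+2\tau]$ satisfies $\int_U\hat f\ge\theta/2\ge c/16$. But $P_0U\le8\epsilon=c/25$. So (b) fails. □

The convolution sieve of Geman and Hwang (1982) consists of all densities $\int\phi(\cdot\,;\mu,h)\,dP(\mu)$. It contains $\mathcal M_n$ with $(m,s,S)=(\infty,h,1)$. Its maximum likelihood estimate has at most $n$ components (Lindsay 1995), and so is also a maximizer over $\mathcal M_n$. This gives the following.

COROLLARY 2. *If $h\to0$, the convolution sieve estimate is consistent for every density if and only if $nh\to\infty$.*

A related Bayesian result of Bariletto and Walker (2026) assumes a bandwidth of order at least $n^{-r}$ with $r<1$, a logarithmic moment and Kullback-Leibler support.

REMARK. The proofs apply along subsequences, with the same event $\Omega_0$. Every subsequence has a further one on which $k/n$ either tends to zero or is bounded away from zero. So Theorems 1 and 2 together decide the question for every sequence $k\to\infty$.

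## 4. RATE OF CONVERGENCE

In this section $s=S=1$ and $f_0(x)=\int\phi(x-\mu)\,dP(\mu)$, with

$$f_0(x)\asymp(1+|x|)^{-1-\alpha},\qquad0<\alpha<2.\tag{12}$$

This holds if $P$ has a density proportional to $|\mu|^{-1-\alpha}$ for large $|\mu|$. For such tails the method of Genovese and Wasserman gives no rate, with or without a Cauchy component. Constants below depend only on $f_0$.

THEOREM 3. *Assume (12) and $k^{1+\alpha}(\log n)^2\le n$. Let*

$$M=\min\{m,(n/k)^{1/\alpha}\},\qquad\lambda=\frac{M^{2-\alpha}}{k^3},\qquad t_n^2=\min\{1,\ m^{-\alpha}+\lambda^{\alpha/(1+\alpha)}\}.$$

*There are constants $c,C>0$ such that $\Pr(c\,t_n\le d_H(f_0,\hat f)\le C\,t_n)\to1$.*

One may read $\lambda$ as the price of a component, set by the observations at distance about $M$ from the origin. The estimate resolves $f_0$ only where $f_0$ exceeds this price.

We need two lemmas. The first uses moment matching, as in Ghosal and van der Vaart (2001), but varies the number of moments to avoid a logarithmic factor. The second uses an argument similar to one in Ma, Wu and Yang (2024).

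LEMMA 8. *If $11\le\ell\le m$, there is $g\in\mathcal M_\ell$ with $\|f_0-g\|_1\preceq\ell^{-\alpha}$.*

PROOF. Note that $P(|\mu|\ge t)\le2P_0(|x|\ge t)\preceq t^{-\alpha}$. Let $T=\lfloor\ell/11\rfloor$, and move the mass of $P$ outside $[-T,T)$ to the origin. The error is $O(T^{-\alpha})$.

For $1\le i\le T$, let $r_i=1+\lceil2\log_2(T/i)\rceil$. On each of the cells $I=[i-1,i)$ and $I=[-i,1-i)$, use Carathéodory's theorem to replace $P$ by a measure with at most $r_i$ atoms and the same moments of orders $0,\dots,r_i-1$. Expand $\phi(x-\mu)$ about the midpoint of $I$ and use $\|\phi^{(r)}\|_1\le\sqrt{r!}$. The error from the cell is at most $4P(I)2^{-r_i}\le2P(I)(i/T)^2$.

These errors sum to at most $2T^{-2}\int_{|\mu|\le T}(1+|\mu|)^2dP\preceq T^{-\alpha}$. The number of atoms is at most $1+2\sum_ir_i\le11T$, since $\sum_i\log(T/i)\le T$. □

For any location mixture $f=\sum_jp_j\phi(\cdot-\mu_j)$ and any $t>0$, (1) implies that

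$$\sum_{\mu_j\ge t}p_j\le2\int_t^\infty f\preceq t^{-\alpha}+d_H^2(f_0,f).\tag{13}$$

LEMMA 9. *There are $c_1,c_2,t_0>0$ with the following property. If $t\ge t_0$ and a finite location mixture $f$ satisfies $d_H^2(f_0,f)\le c_1t^{-\alpha}$, then $f$ has at least $c_2t$ distinct means in $[t,2t]$.*

PROOF. Let $I=[4t/3,5t/3]$. Choose $c$ so that $P_0I\ge8ct^{-\alpha}$ for $t\ge1$, and put $c_1=c/4$. By (1), $\int_If\ge3ct^{-\alpha}$. Means outside $[t,2t]$ contribute at most $e^{-t^2/18}$ to this integral. So for large $t$ the means in $[t,2t]$ have weight at least $2ct^{-\alpha}$.

Suppose there are $N$ of them, and let $U$ be the set of points within distance 1 of one of them. Then $\int_Uf\ge ct^{-\alpha}$, and (1) gives $P_0U\ge ct^{-\alpha}/4$. On the other hand, $P_0U\preceq Nt^{-1-\alpha}$. □

**4.1. The Upper Bound.** Let $L=\min\{m,\lambda^{-1/(1+\alpha)}\}$. We must show that $d_H^2(f_0,\hat f)\preceq L^{-\alpha}$. Since $d_H^2\le2$, we may assume that $L\ge400$, and hence that $\lambda\le1$.

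Note that $L\le\min(k,M)$. Indeed, if $M\ge k$ then $\lambda\ge k^{-1-\alpha}$, while if $M<k$ then $M=m$. Let $\ell=\lfloor L/20\rfloor$. Since $k(\log n)^2/n\le k^{-\alpha}$, Lemmas 4, 5(ii) and 8 show that, with probability tending to one,

$$d_H^2(f_0,f)\preceq L^{-\alpha}+P_n\log(\hat f/f)\quad\text{for all }f\in\mathcal M_{k-\ell}.\tag{14}$$

There is also a constant $C_1$ such that, for each fixed $K\ge1$, with probability tending to one,

$$P_n(|x|>t)\le C_1t^{-\alpha}\quad\text{for }0<t\le KM.\tag{15}$$

To see this, apply Chebyshev's inequality at dyadic $t\ge1$. The failure probabilities sum to $O(M^\alpha/n)=O(1/k)$. Fix $K$ with $C_1K^{-\alpha}\le1/4$, and assume (14) and (15).

If $\hat f\in\mathcal M_{k-\ell}$, we are done by (14). Otherwise there are two cases. In both we use the fact that $|\mu_j|>3R$ implies $\phi_j\le e^{-R^2}\phi$ on $[-R,R]$.

*Case 1: at least $k/2$ means lie outside $[-3KM,3KM]$.* Then $M<m$, so $M^{-\alpha}=k/n$. By (15), at most $k/4$ observations lie outside $[-KM,KM]$. Lemma 2(ii), with $R=KM$ and $z=R^2$, supplies $f\in\mathcal M_{k-\ell}$. The bound follows from that lemma and (14).

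*Case 2: fewer than $k/2$ means lie outside that interval.* Discard the corners, and arrange the means inside the interval into $b\ge k/5$ disjoint pairs of neighbors. Consider merging the member of each pair farther from zero into the other. By Lemma 1(iii), the cost for pair $i$ is $\kappa_i=w_id_i^2/2$, where $w_i$ is the weight moved and $d_i$ is the gap. Number the pairs so that $\kappa_1\le\dots\le\kappa_b$.

Apply Lemma 2(i) with the first pair as $B$, and with $R=t/3$ and $z=R^2$. For $1\le t\le3KM$, the components outside that pair with $|\mu_j|>t$ have total weight $O(t^{-\alpha}+\kappa_1t^{-2})$.

Group the pairs $i\ge2$ by the absolute value of the outer mean, using $[0,1]$ for $G_0$ and $(2^{r-1},2^r]$ for $G_r$. The gaps in $G_r$ sum to at most $2^{r+1}$. We apply Hölder's inequality as in quantization theory (Graf and Luschgy 2000):

$$\sum_{G_r}\kappa_i^{1/3}\le\Big(\sum_{G_r}w_i\Big)^{1/3}\Big(\sum_{G_r}d_i\Big)^{2/3}\preceq2^{r(2-\alpha)/3}+\kappa_1^{1/3}.$$

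Summing over $r$,

$$\Sigma\equiv\sum_{i\ge2}\kappa_i^{1/3}\preceq M^{(2-\alpha)/3}+\kappa_1^{1/3}\log M.$$

Now $\kappa_1^{1/3}\le\Sigma/(b-1)$, and $\log M\preceq\log k$ because $\lambda\le1$. So the last term is $o(\Sigma)$, and $\Sigma\preceq M^{(2-\alpha)/3}$. It follows that $\kappa_\ell\le\{\Sigma/(b-\ell)\}^3\preceq\lambda$.

Merge the first $\ell$ pairs to obtain $f\in\mathcal M_{k-\ell}$. The total cost is $O(\ell\lambda)=O(L^{-\alpha})$. By convexity, $d_H^2(\hat f,f)\le\sum_{i\le\ell}w_id_i^2/4\preceq L^{-\alpha}$. Together with (14), this proves the upper bound. □

**4.2. The Lower Bound.** Lemma 9 with $t=2\min(m,k/c_2)$ shows that $d_H^2(f_0,f)\succeq m^{-\alpha}+k^{-\alpha}$ for every $f\in\mathcal M_k$. Let $D=M/k$, so that
$$\lambda=D^{2-\alpha}k^{-1-\alpha}=D^3M^{-1-\alpha}.$$
If $D$ is at most a constant $D_0$, nothing more is needed. So assume that $D>D_0$, where $D_0\ge1$ is chosen below.

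Let $t=K_1\max\{1,\lambda^{-1/(1+\alpha)}\}$, with $K_1\ge\max(1,t_0,8/c_2)$. It suffices to show that, for a large constant $K_1$, the inequality

$$d_H^2(f_0,\hat f)\le c_1t^{-\alpha}\tag{16}$$

is impossible on an event whose probability tends to one. The implied constants below do not depend on $K_1$.

Assume (16). By Lemma 9 and (13), the means in $[t,2t]$ have total weight $O(t^{-\alpha})$, and those that are not corners form at least $c_2t/4$ disjoint pairs of neighbors. As in Lemma 3, some pair has weight $O(t^{-1-\alpha})$ and gap $O(1)$. Merging it into its smaller mean gives $f\in\mathcal M_{k-1}$ with

$$P_n\log(\hat f/f)\preceq t^{-1-\alpha}\le\lambda/K_1.\tag{17}$$

We now find a better use for the freed component. Let $0<\beta\le1/2$. Divide $[\beta M,2\beta M)$ into $4k$ cells of length $d=\beta D/4$, and let $A_i$ be the middle quarter of cell $i$. For large $n$, $P_0A_i\ge2q$, where $q=c_3(\beta M)^{-\alpha}/k$ and $c_3$ does not depend on $\beta$.

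Since $nM^{-\alpha}\ge k$, we can fix $\beta$ so that $nq\ge16$. Chebyshev's inequality then gives $\Pr(P_nA_i<q)\le1/8$. These events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan 1983). So, with probability at least $1-2/k$, at most $k$ of them occur. We work on this event.

Write $f=\sum_jp_j'\phi(\cdot-\mu_j')$ and define
$$b_i=\sup_{x\in A_i}\sum_jp_j'e^{-(x-\mu_j')^2/4}.$$
By (13) and (16), the means of $f$ above $\beta M/2$ have weight $O(M^{-\alpha}+t^{-\alpha})$. This is $O(M^{-\alpha}D^2)$, since $t^{-\alpha}\le M^{-\alpha}D^{3\alpha/(1+\alpha)}$. Take $D_0$ large enough that $d\ge1$. Then each of these means contributes at most a constant times its weight to $\sum_ib_i$. The other means contribute at most $4k\,e^{-\beta^2M^2/16}\preceq M^{-\alpha}$ in total. Hence all but $k$ cells have $b_i\le C_2qD^2$, for a constant $C_2$.

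Fewer than $k$ cells contain a mean of $f$. So some cell contains no mean, has $b_i\le C_2qD^2$, and has $P_nA_i\ge q$. Let $\gamma$ be the unit variance Gaussian centered at its midpoint, which is admissible. On $A_i$,
$$f\le\phi(0)\,b_i\,e^{-9d^2/256}\quad\text{and}\quad\gamma\ge\phi(0)\,e^{-d^2/128}.$$
Therefore, if $D_0$ is large enough,

$$P_n\log\frac{\hat f}{f}\ge P_n\log\frac{f+q\gamma}{(1+q)f}\ge q\Big\{\frac{7d^2}{256}-\log(C_2D^2)-1\Big\}\succeq qD^2\asymp\lambda.$$

For $K_1$ large this contradicts (17). The proof of Theorem 3 is complete. □

**4.3. Two Special Cases.** First take $m\asymp k$. Then $d_H(f_0,\hat f)\asymp k^{-\alpha/2}$, and by Lemma 9 no location mixture with $k$ components does better. The largest permitted $k$ gives a squared error of order $\{(\log n)^2/n\}^{\alpha/(1+\alpha)}$. The same power of $n$ appears in Zhang's (2009) bound for the unrestricted mixture estimate, and in the minimax lower bound of Kim and Guntuboyina (2022) under a moment constraint of order $\alpha$.

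Next leave the means unrestricted. Equivalently, bound them by $\max_i|X_i|$, as Genovese and Wasserman suggest for compactly supported $P$. Then

$$d_H(f_0,\hat f)\asymp\min\Big\{1,\ \frac{n^{(2-\alpha)/(2+2\alpha)}}{k}\Big\}.$$

In the range of Theorem 3, the estimate is therefore consistent in probability if and only if $k/n^{(2-\alpha)/(2+2\alpha)}\to\infty$. For Cauchy tails the threshold is $n^{1/4}$. The choice $k\sim n^{2/3}/(\log n)^{1/3}$, proposed for the compact case, is inconsistent when $\alpha\le2/7$. Note also that, for a given $k$, the order of the error increases with the sample size.

## 5. THE EFFECT OF A LONG-TAILED COMPONENT

Let $\psi$ be a fixed Cauchy density centered at zero. The robust sieve of Genovese and Wasserman is
$$\tilde{\mathcal M}_k=\{p_0\psi+(1-p_0)f;\ f\in\mathcal M_k,\ 0\le p_0\le1\}.$$
In this section $\hat f$ maximizes the likelihood over $\tilde{\mathcal M}_k$.

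THEOREM 4. *For the robust sieve, Theorem 1 holds with condition (C) deleted, and Theorem 2 holds as stated.*

PROOF. When $p_0>0$, include $\psi$ in the sums over components, with its own measure $Q_0$. We never count it or place it in a set $B$ or $J$, but we allow mergers into it. The proofs of Lemmas 1, 2 and 4 are unchanged. Four other points need attention.

First, if $|\mu_j|\le a$ and $s'\le\sigma_j\le a$, then
$$\phi_j(x)/\psi(x)\preceq\phi_j(x)\{1+\mu_j^2+(x-\mu_j)^2\}\preceq a^2/s'.$$
So in the first case of Lemma 3 we may merge into $\psi$, and the last term of (5) disappears. That term was the only place where (C) was used.

Second, Lemma 5 requires a bound on the sign changes of $H=b\psi+\sum_{j\le r}a_j\phi_j$. The derivative of $H/\psi$ is a sum of $r$ terms, each a Gaussian times a polynomial of degree at most three. Each term is a combination of a Gaussian and its first three derivatives, and hence is a limit of combinations of four Gaussians. So $(H/\psi)'$ changes sign at most $8r-2$ times, and $H$ at most $8r-1$ times. The bound $\int|f'|\preceq1/s$ also persists.

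Third, in Lemma 6 replace the Gaussian densities by the densities $p\psi+(1-p)\gamma$ with $\gamma$ Gaussian. These also form a closed set that excludes $f_*$. Lemma 7 then holds for combs in which $\psi\le e^{-D}\gamma_i$ on every $A_i$. The comb for (A) has this property, because $\psi(x)\le1/(2\pi|x|)\le\phi(1)/d$ on $A_i$. So does the comb for (B), because $\psi\preceq\tau_i^{-2}=o(e^{-z}/\tau_i)$ on $A_i$.

Finally, $\psi$ satisfies (10) for all small $r$, since $\log\psi$ is Lipschitz. So the proof of Theorem 2 applies. □

Thus, for fixed $S$, the Cauchy component enlarges the permissible range of the means from $O(k^{3/2})$ to $e^{O(k)}$. For polynomial tails it also removes the dependence on $M$ in Theorem 3.

THEOREM 5. *Under the assumptions of Theorem 3, the robust estimate satisfies $d_H^2(f_0,\hat f)=O_P(L^{-\alpha}\log L)$, where $L=\min(k,m)$.*

PROOF. Let $\ell=\lfloor L/20\rfloor$. Since $L\le\min(k,M)$, we have (14) for $f\in\tilde{\mathcal M}_{k-\ell}$ and (15) for $t\le L$. We may assume that $\hat f$ has more than $k-\ell$ Gaussian components. Let $J=\{j;\ |\mu_j|>3L\}$.

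If $|J|<k/2$, repeat Case 2 of Section 4.1 with $L$ in place of $KM$. This gives $\kappa_\ell\preceq L^{2-\alpha}/k^3\le L^{-1-\alpha}$, and hence $d_H^2(f_0,\hat f)\preceq L^{-\alpha}$.

Otherwise merge $J$ into $\psi$, obtaining $f\in\tilde{\mathcal M}_{k-\ell}$. For large $L$, each member of $J$ satisfies $\phi_j\le\psi/2$ on $[-L,L]$ and $\phi_j\le1$ elsewhere. So the cost is at most $P_n[1\{|x|>L\}\log(1/\psi)]$, whose mean is $O(L^{-\alpha}\log L)$.

Moving weight onto $\psi$ is always allowed, so $P_n(\psi/\hat f)\le1$. Hence
$$p_J=\sum_{j\in J}p_jP_n(\phi_j/\hat f)\le P_n(|x|>L)+p_J/2.$$
It follows that $\|\hat f-f\|_1\le2p_J\preceq L^{-\alpha}$. Now apply (14). □

## 6. CONCLUDING REMARKS

A sieve is usually kept small to prevent overfitting. For Gaussian mixtures there is a second danger, which is to allow too few components for the range of locations and scales on offer. Conditions (A), (B) and (C) describe this danger exactly. They are easy to satisfy. For example, $S=1$, $m=k$ and $s=1/k$ give an estimator that is consistent for every density whenever $k\to\infty$ and $k/n\to0$.

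Three questions remain. First, Theorem 3 concerns location mixtures with $\alpha<2$. Exact rates for lighter tails or unequal variances would seem to require mergers that preserve several moments. Second, we have worked on the line. The quantization heuristic suggests that in $d$ dimensions the exponent $3/2$ becomes $1/2+1/d$, but we have not proved this. Third, our exchange arguments use global maximization, and we do not know which conclusions hold for the local maxima found by the EM algorithm.
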